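# Conditional distribution regression for functional responses beyond Gaussianity: Wasserstein rates along the Wiener chaos expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every square integrable random function is a limit of polynomials in unobserved Gaussian variables, and Gaussian processes are the case of degree one. We study how the degree governs the estimation of conditional distributions of functional responses in the 2-Wasserstein metric. We assume bounded fourth moments, Hölder dependence on a vector predictor and sufficient design mass near the target predictor level. The number of Gaussian variables is unrestricted. If a distribution is approximated to a given accuracy both by $e^k$ atoms and by a polynomial of degree $m$, we show that it can be estimated to comparable accuracy from a sample whose size is polynomial in $(1+k/m)^m$ and the inverse accuracy. The estimator does not need to know $k$ or $m$. For classes defined by polynomial eigenvalue decay and a prescribed decay of the error in the degree, the minimax rate is polynomial in the sample size if and only if the degree is bounded. When the error decays polynomially in the degree, we find the exact minimax order, which has a phase transition. For bounded degree our upper and lower exponents do not coincide; their ratio tends to two as the degree grows. The estimator uses an exhaustive search and is not computationally efficient.

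## 1 | INTRODUCTION

When the response in a regression is a curve, many questions of interest are not answered by its mean. To decide whether a new trajectory is unusual, or to predict a nonlinear feature such as the height of a peak, one needs the conditional distribution $\mathcal L(Y\mid X=x)$. For vector responses, the usual way to make this target accessible is to assume a smooth density. For functional responses there is no Lebesgue measure, and another notion of regularity is needed.

Chen and Müller (2014) and Fan and Müller (2022) assumed that the conditional distribution is Gaussian, which reduces the task to estimating a mean and a covariance. For paths of smoothness $\alpha>2$, Fan and Müller (2022) obtained the Wasserstein rates $n^{-(\alpha-2)/(8\alpha)}$ and $n^{-(\alpha-2)/(10\alpha)}$ by global and local Fréchet regression. Methods without this assumption include the random forests of Kundu and Linero (2026). However, path smoothness alone yields only the rate $(\log n)^{-\alpha}$, even without predictors (Lei, 2020; Singh & Póczos, 2018). This leaves open whether Gaussianity is an isolated tractable case, and what lies between these two rates.

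We address these questions through the Wiener chaos expansion. Any square integrable response can be written in distribution as a series of polynomials of increasing degree in Gaussian variables, and it is Gaussian if the series stops at degree one. Let $a_m$ be the Wasserstein error of the best approximation of degree $m$. The decay of $a_m$ is a notion of regularity that involves no densities. Under the moment and predictor assumptions of Section 3, and the eigenvalue decay that corresponds to path smoothness $\alpha$, we obtain the following minimax rates.

| Assumption on the response | Minimax Wasserstein risk |
|---|---|
| degree at most $m$ | between $n^{-\alpha/m}$ and $n^{-\alpha/(2m+O(1))}$ |
| $a_m\le e^{-\beta m}$ | $\exp\{-\Theta(\sqrt{\log n})\}$ |
| $a_m\le m^{-\beta}$, $\beta>\alpha$ | of exact order $(\log n/\log\log n)^{-\beta}$ |
| $a_m\le m^{-\beta}$, $\beta\le\alpha$ | of exact order $(\log n)^{-\alpha}$ |

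The main obstacle is that the Gaussian variables are unobserved and their number is unlimited. A Gaussian vector in $\mathbb R^d$ can always be generated from $d$ of them. Already at degree two there is no such exact reduction, and the model is infinite-dimensional even for $d=1$. Existing theory for generative models fixes the latent or intrinsic dimension (Chen et al., 2023; Stéphanovitch et al., 2023; Tang & Yang, 2025). Work on Hermite regression assumes that the Gaussian input is observed (Bizeul & Klartag, 2025; Jin et al., 2026). We show that, up to a small error, the number of Gaussian variables is controlled by the entropy of the response.

The closest earlier work on such reductions is in theoretical computer science. De et al. (2017) reduced the number of variables in systems of Gaussian polynomials, with very rapidly growing bounds. Ghazi et al. (2018) introduced the random substitution that we use, and showed that it preserves correlations. We prove that it preserves the whole distribution in the Wasserstein metric, with a number of variables that is linear in the dimension of the response or, after mixing, quadratic in its entropy. The second bound uses the principle that a random subspace samples a set of small measure accurately, due to Raz (1999) and treated through hypercontractivity by Klartag and Regev (2011). The first uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

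Section 2 presents the reduction and the estimator, and Section 3 the risk bounds. Examples and prediction bands follow in Section 4, and open questions in Section 5. All proofs are in the Appendix.

## 2 | CHAOS APPROXIMATION AND ESTIMATION

### 2.1 | Background on Wiener chaos and quantization

Let $\mathcal H=L^2([0,1])$, or any other infinite-dimensional separable Hilbert space. Write $d_w$ for the 2-Wasserstein distance between distributions on $\mathcal H$, and $d_w(P,\mathcal M)$ for the distance from $P$ to a family $\mathcal M$. Throughout, $\xi$ is a standard normal vector of arbitrary finite dimension. For $Y\sim P$, define

$$a_m(P)=\inf\{d_w(P,\mathcal L(F(\xi))):\ F \text{ is an }\mathcal H\text{-valued polynomial of degree}\le m\},$$

$$b_d(P)=\inf_{\dim V\le d}\{E\operatorname{dist}^2(Y,V)\}^{1/2},\qquad e_k(P)=\inf_{|S|\le e^k}\{E\operatorname{dist}^2(Y,S)\}^{1/2}.$$

The first infimum also runs over the dimension of $\xi$, the second over linear subspaces and the third over finite sets. Thus $b_d^2$ is the sum of the eigenvalues of $E(Y\otimes Y)$ after the first $d$, and $e_k$ is a quantization error.

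Every square integrable function $Y$ of a Gaussian process has an orthogonal expansion $Y=\sum_{j\ge0}J_jY$ into Hermite components of degree $j$ (Janson, 1997), and

$$a_m^2(\mathcal L(Y))\le\sum_{j>m}E\|J_jY\|^2. \tag{1}$$

Hence $a_m(P)\to0$ for every $P$ with a finite second moment. Moreover, $a_1(P)=0$ if and only if $P$ is Gaussian.

An estimator that reweights the $n$ observed curves has error at least $e_{\log n}(P)$. For Brownian motion this is already of order $(\log n)^{-1/2}$ (Luschgy & Pagès, 2002). Faster estimators must therefore generate new curves.

### 2.2 | Reducing the number of Gaussian variables

Let $U$ be uniform on the unit sphere of $\mathbb R^N$. Denote by $\mathcal M(T,N,m)$ the family of mixtures $T^{-1}\sum_{t=1}^T\mathcal L(F_t(U))$, where the $F_t:\mathbb R^N\to\mathcal H$ are polynomials of degree at most $m$. Such a mixture has $T\binom{N+m}{m}$ coefficients in $\mathcal H$.

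**Theorem 1.** *Let $\int\|y\|^4dP\le1$ and $m\ge1$.*

*(a) For all $k>0$ and integers $T,N\ge1$,*

$$d_w(P,\mathcal M(T,N,m))\le a_m(P)+2e_k(P)+3T^{-1/4}\exp\Big\{\frac{(k+\log T)^2}{2N}\Big\}.$$

*(b) There is a constant $C_m$, depending only on $m$, such that if $b_d(P)=0$, $0<\varepsilon<1$ and $N\ge C_m\,d\,\varepsilon^{-2}\log(2/\varepsilon)$, then*

$$d_w(P,\mathcal M(1,N,m))\le a_m(P)+\varepsilon.$$

Neither bound depends on the number of Gaussian variables that generated $P$. We use the sieve $\mathcal M_s$, defined as the union of the families $\mathcal M(T,N,m)$ over all $T\ge1$, $1\le N\le s$ and $m\ge0$ with $T\binom{N+m}{m}\le s$. There are at most $s^3$ such triples.

### 2.3 | Conditional distribution estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathcal H$, and write $P_u=\mathcal L(Y\mid X=u)$. Fix a predictor level $x$ and relabel the sample in order of increasing $|X_i-x|$, breaking ties by the original index. The estimator depends on positive integers $\nu\le n/2$, $r$ and $s$, and on a radius $R\ge1$.

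*Step 1.* Let $\hat\Pi$ project onto the span $\hat V$ of $r$ leading eigenfunctions of $\nu^{-1}\sum_{i\le\nu}Y_i\otimes Y_i$. Let $B$ be the centered ball of radius $R$ in $\hat V$, and let $\Gamma$ be the nearest-point projection onto $B$.

*Step 2.* For each triple in $\mathcal M_s$, the tuples $(F_1,\dots,F_T)$ with values in $\hat V$ form a Euclidean space of dimension at most $sr$, with squared norm $T^{-1}\sum_tE\|F_t(U)\|^2$. Choose a $1/R$-net of its ball of radius 3 with at most $(1+6R)^{sr}$ points. Let $\mathcal Q$ consist of the images under $\Gamma$ of the resulting mixtures.

*Step 3.* For each pair of distinct $q,q'\in\mathcal Q$, taken in one fixed order, Kantorovich duality (Villani, 2008, Theorem 5.10) gives continuous functions $f,f'$ on $B$ with

$$f(u)+f'(u')\le\tfrac12\|u-u'\|^2,\qquad \int f\,dq+\int f'dq'=\tfrac12d_w^2(q,q').$$

Put $g(y)=\min_{u\in B}\{\|y-u\|^2-f(u)\}$, and define $\psi_{q,q'}=g+\int f\,dq$, $\psi_{q',q}=-g+\int f'dq'$ and $\psi_{q,q}=0$. The estimator is

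$$\hat P_x=\operatorname*{arg\,min}_{q\in\mathcal Q}\Psi(q),\qquad \Psi(q)=\max_{q'\in\mathcal Q}\frac1\nu\sum_{i=\nu+1}^{2\nu}\psi_{q,q'}(\Gamma Y_i).$$

This is a minimum distance estimator in the tradition of Yatracos (1985) and Baraud (2021), with tests adapted to the quadratic cost. The nets and tests can be fixed in $\mathbb R^r$ before the data are seen.

## 3 | ASYMPTOTIC PROPERTIES

We use the following assumptions, with constants $L_0,\theta>0$ and $0<c_0\le1$.

(A0) $\int\|y\|^4dP_u\le1$ for all $u$.

(A1) $d_w(P_u,P_x)\le L_0|u-x|^\theta$ for all $u$, and $\Pr(|X-x|\le h)\ge c_0h^p$ for $0<h\le1$.

The value 1 in (A0) fixes the unit of measurement. In the next two results, $c$ and $C$ are universal positive constants, and $C'$ depends only on $L_0,\theta,c_0$ and $p$.

**Proposition 1.** *Under (A0) and (A1),*

$$E\,d_w(\hat P_x,P_x)\le C\Big\{d_w(P_x,\mathcal M_s)+b_r(P_x)+\frac1R+\Big(\frac{R^5sr}{\nu}\Big)^{1/4}\Big\}+C'\Big(\frac\nu n\Big)^{\theta/p}.$$

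*The last term can be omitted when there are no predictors.*

Combined with Theorem 1, this gives a bound that applies to each conditional distribution individually.

**Theorem 2.** *Let $n\ge4$, $\nu=\lfloor n^{1/2}\rfloor$, $r=s=\lceil n^{1/8}\rceil$ and $R=n^{1/36}$. Under (A0) and (A1),*

$$E\,d_w(\hat P_x,P_x)\le C\inf\Big\{a_m(P_x)+e_k(P_x):\ m\ge1,\ k>0,\ \Big(1+\frac km\Big)^m\le n^{c}\Big\}+C'n^{-\kappa_0},$$

*where $\kappa_0=\min\{1/128,\ \theta/(2p)\}$.*

As $m\to\infty$, the constraint becomes $e^k\le n^c$, which up to the constant $c$ is the limit for reweighting estimators. For finite $m$, the exponential $e^k$ is replaced by a polynomial in $k$.

To assess optimality, fix $\alpha>0$ and a nonincreasing sequence $\rho=(\rho_j)_{j\ge1}$ of nonnegative numbers, and consider

(A2) $b_d(P_x)\le d^{-\alpha}$ for all $d\ge1$, and $a_j(P_x)\le\rho_j$ for all $j\ge1$.

Up to scaling, the first condition holds for paths of Hölder smoothness $\alpha$ with a square integrable Hölder norm. Let $\mathcal R_n$ be the infimum over all estimators of the supremum of $E\,d_w(\hat P_x,P_x)$ over all joint distributions satisfying (A0)–(A2).

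**Theorem 3.** *The following hold for all sufficiently large $n$, with positive constants that do not depend on $n$.*

*(i) If $m$ is the first index with $\rho_m=0$, then*

$$c\,n^{-\alpha/m}\le\mathcal R_n\le C\,n^{-\alpha/\{2m+1+\alpha(13+p/\theta)\}}.$$

*(ii) If $\rho_j>0$ for all $j$, then $n^\kappa\mathcal R_n\to\infty$ for every $\kappa>0$.*

*(iii) If $\rho_j=e^{-\beta j}$ with $\beta>0$, then $e^{-C\sqrt{\log n}}\le\mathcal R_n\le e^{-c\sqrt{\log n}}$.*

*(iv) If $\rho_j=j^{-\beta}$ with $\beta>0$, then*

$$\mathcal R_n\asymp\begin{cases}(\log n/\log\log n)^{-\beta},&\beta>\alpha,\\ (\log n)^{-\alpha},&\beta\le\alpha.\end{cases}$$

*The estimator of Theorem 2, which uses none of $\alpha$, $\rho$ and $\theta$, attains the upper bounds in (iii) and (iv), and attains a polynomial rate in (i).*

Parts (i) and (ii) identify what Gaussianity contributes. Among the classes (A2), polynomial rates hold at every finite degree and for no infinite expansion, however rapidly it converges. Part (iv) shows that regularity in the degree starts to improve the rate exactly when $\beta$ exceeds $\alpha$.

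At fixed accuracy, the dependence on the number of principal components can be located more precisely.

**Theorem 4.** *Suppose there are no predictors. Let $n^*(\varepsilon,m,d)$ be the least sample size for which the minimax risk over all $P$ with $\int\|y\|^4dP\le1$ and $a_m(P)=b_d(P)=0$ is at most $\varepsilon$. There is a universal $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $m,d\ge1$,*

$$c_m\,d^{m}\le n^*(\varepsilon,m,d)\le C_{m,\varepsilon}\,d^{m+1}.$$

## 4 | ILLUSTRATIONS

### 4.1 | Non-Gaussian response models

Assume (A0), (A1) and polynomial eigenvalue decay. The following rates are then attained by the estimator of Theorem 2, without knowledge of the mechanism that generates the data.

Products of Gaussian processes, finite Volterra series with Gaussian input and the Rosenblatt process have finite degree. Their conditional distributions are estimated at a polynomial rate.

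If $Y=\exp(Z)$ for a Gaussian process $Z$ with bounded mean and variance, then $E\|J_jY\|^2\le C^{j+1}/j!$. The risk is at most $e^{-c\sqrt{\log n}}$.

Solutions of stochastic differential equations whose coefficients have bounded derivatives of all orders are Malliavin differentiable to every order (Nualart, 2006, Theorem 2.2.2). By (1), $a_m=O(m^{-\beta})$ for every $\beta$, so the risk decays faster than every power of $1/\log n$. This remains true when only one coordinate of the system is observed.

The results also apply in high finite dimension. Let $Y=\Phi(\xi)/\sqrt d$ satisfy (A0), where $\Phi$ is a 1-Lipschitz map from a space of any dimension into $\mathbb R^d$. Then $\sum_jjE\|J_jY\|^2\le1$, so $a_m\le m^{-1/2}$. Without predictors, Proposition 1 and Theorem 1(b) show that $C_\varepsilon d^{C/\varepsilon^2}$ observations suffice for accuracy $\varepsilon<1$.

### 4.2 | Prediction bands

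Take for $\mathcal H$ a Sobolev space with $\sup_t|y(t)|\le\|y\|$, and impose the assumptions in this norm. Choose any band with $\hat P_x$-probability at least $1-\gamma$ and widen it by $\delta$ on each side. By Markov's inequality under an optimal coupling, the widened band contains a new response at $x$ with probability at least

$$1-\gamma-\delta^{-1}E\,d_w(\hat P_x,P_x).$$

This gives asymptotically valid simultaneous conditional coverage without Gaussianity, whenever $\delta$ tends to zero more slowly than the risk.

## 5 | DISCUSSION

The Gaussian model is the first level of a scale that contains every square integrable functional response. The difficulty of estimation along this scale is controlled by the degree and the entropy of the response, whatever the number of Gaussian variables behind it.

Our results are exact in order in Theorem 3(iv), and they characterize when polynomial rates are possible under (A2). They do not determine the exponent in Theorem 3(i) or the constant in Theorem 3(iii), and Theorem 4 leaves a factor $d$. We claim no improvement over dedicated Gaussian methods when $m=1$. The theory also assumes fully observed curves, and we do not know whether the rates can be attained by a computationally efficient method.

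## APPENDIX

We write $\|\cdot\|_q$ for $L^q$ norms of random elements and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. We use three standard facts.

(F1) *Hypercontractivity* (Janson, 1997, Chapter 5). If $\xi,\xi'$ are jointly normal standard vectors with cross-covariance $\varrho I$, then
$$\Pr(\xi\in A,\xi'\in A)\le\Pr(\xi\in A)^{2/(1+|\varrho|)}.$$
A Hilbert-valued polynomial of degree at most $m$ satisfies $\|F(\xi)\|_4\le3^{m/2}\|F(\xi)\|_2$.

(F2) *Hermite identities.* For $\xi,\xi'$ as above, $E\langle F(\xi),F(\xi')\rangle=\sum_j\varrho^jE\|J_jF\|^2$. For smooth $F$ with square integrable derivatives,
$$E|D^lF(\xi)|^2=\sum_jj(j-1)\cdots(j-l+1)E\|J_jF\|^2.$$

(F3) For a unit vector $u$, the even moments of $\sqrt N\langle U,u\rangle$ are at most those of a standard normal variable. Hence $Ee^{t\langle U,u\rangle}\le e^{t^2/(2N)}$ and $Ee^{N\langle U,u\rangle^2/4}\le\sqrt2$.

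### A.1 | Proof of Theorem 1(a)

Fix $a>a_m(P)$ and $e_*>e_k(P)$. After adding one coordinate to $\xi$ for randomization, there are a polynomial $F$ of degree at most $m$ and a measurable $Y=Y(\xi)\sim P$ with $\|Y-F\|_2\le a$.

Choose $S$ with $|S|\le e^k$ and $E\operatorname{dist}^2(Y,S)\le e_*^2$. Partition the domain of $\xi$ into sets $A_j$ according to the point of $S$ nearest to $Y$. Put $p_j=\Pr(\xi\in A_j)$ and $y_j=E(Y\mid\xi\in A_j)$, and let $\bar Y=y_j$ on $A_j$. Then $\|Y-\bar Y\|_2\le e_*$ and $\sum_jp_j\|y_j\|^4\le1$.

For any probability vector $(\hat p_j)$, leaving the common mass in place gives

$$d_w^2\Big(\sum_j\hat p_j\delta_{y_j},\ \mathcal L(\bar Y)\Big)\le2\sum_j\|y_j\|^2|\hat p_j-p_j|. \tag{2}$$

Let $M_1,\dots,M_T$ be independent $\dim(\xi)\times N$ matrices with independent standard normal entries. Conditionally on them, define

$$Q=\frac1T\sum_t\mathcal L(F(M_tU)),\qquad \bar Q=\frac1T\sum_t\mathcal L(\bar Y(M_tU))=\sum_j\hat p_j\delta_{y_j}.$$

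Then $Q\in\mathcal M(T,N,m)$. Unconditionally $M_tU$ is distributed as $\xi$, so $E\hat p_j=p_j$ and

$$E\,d_w^2(Q,\bar Q)\le\|F-\bar Y\|_2^2\le(a+e_*)^2.$$

Let $L=k+\log T$, and consider first a cell with $p_j\ge e^{-L}$. Let $U'$ be an independent copy of $U$. Given $(U,U')$, the vectors $M_1U$ and $M_1U'$ have cross-covariance $\varrho I$ with $\varrho=\langle U,U'\rangle$. By (F1), the inequality $1/(1+|\varrho|)\ge1-|\varrho|$ and (F3),

$$T\operatorname{Var}(\hat p_j)\le\Pr(M_1U\in A_j,\ M_1U'\in A_j)\le p_j^2\,Ee^{2L|\varrho|}\le2p_j^2e^{2L^2/N}.$$

The remaining cells have total probability at most $e^{k-L}=1/T$. For these we use $E|\hat p_j-p_j|\le2p_j$. By the Cauchy–Schwarz inequality, their sum of $p_j\|y_j\|^2$ is at most $T^{-1/2}$. Thus (2) yields

$$E\,d_w^2(\bar Q,\mathcal L(\bar Y))\le2\sqrt2\,T^{-1/2}e^{L^2/N}+4T^{-1/2}\le9T^{-1/2}e^{L^2/N}.$$

By the triangle inequality, $E\,d_w(Q,P)\le a+2e_*+3T^{-1/4}e^{L^2/(2N)}$. Some realization of the matrices satisfies this bound. Let $a\downarrow a_m(P)$ and $e_*\downarrow e_k(P)$. ∎

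We also record a bound for degree zero. Apply (2) to the empirical distribution of $T$ independent copies of $\bar Y$. Since $E|\hat p_j-p_j|\le(p_j/T)^{1/2}$ and $\sum_j\|y_j\|^2p_j^{1/2}\le e^{k/2}$,

$$d_w(P,\mathcal M(T,1,0))\le e_k(P)+2(e^k/T)^{1/4}. \tag{3}$$

### A.2 | Proof of Theorem 1(b)

Choose $F$ with $d_w(P,\mathcal L(F(\xi)))\le a_m(P)+\varepsilon/2$. By projecting, we may assume that $F$ takes values in the $d$-dimensional subspace carrying $P$, which we identify with $\mathbb R^d$. Since $a_m(P)\le1$, we have $\|F\|_2\le3$.

By scaling, it suffices to show that if $\|F\|_2\le1$ and $0<\tau<1$, then some matrix $M$ satisfies

$$d_w\{\mathcal L(F(MU)),\mathcal L(F(\xi))\}\le2\tau+C_m\{d\log(2/\tau)/N\}^{1/2}. \tag{4}$$

The theorem then follows with $\tau=\varepsilon/24$.

Let $M$ be a Gaussian matrix as in A.1. Let $Z\sim N(0,\tau^2I_d/d)$ be independent of $(M,U)$, with density $\phi$, and put $W=F(MU)+Z$. Denote the conditional distribution of $W$ given $M$ by $\mu_M$, its density by $p_M$, and its average by $\mu=\mathcal L(F(\xi)+Z)$. Adding $Z$ moves any distribution by at most $\tau$. For an independent copy $M'$ of $M$, convexity of $d_w^2$ gives

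$$E\,d_w^2(\mu_M,\mu)\le E\,d_w^2(\mu_M,\mu_{M'}).$$

*Transport along a rotation.* Put $M(t)=M\cos t+M'\sin t$ for $0\le t\le\pi/2$. For fixed $M,M'$, differentiate $p_{M(t)}(y)=E_U\,\phi(y-F(M(t)U))$ in $t$. This shows that $p_{M(t)}$ solves the continuity equation with the bounded velocity field

$$w_t(y)=E\{DF(M(t)U)\,\dot M(t)U\mid F(M(t)U)+Z=y\}.$$

The Wasserstein length of such a curve is at most the time integral of the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). Therefore

$$d_w^2(\mu_M,\mu_{M'})\le\frac\pi2\int_0^{\pi/2}\!\!\int|w_t|^2d\mu_{M(t)}\,dt.$$

For each $t$, the matrices $M(t)$ and $\dot M(t)$ are independent copies of $M$, and $w_t$ is linear in $\dot M(t)$. Averaging first over $\dot M(t)$,

$$E\,d_w^2(\mu_M,\mu_{M'})\le\frac{\pi^2}4E\sum_{i,l}\big|E\{\partial_lF_i(MU)\,U\mid M,W\}\big|^2\le\frac{\pi^2}4E\{\lambda\,|DF(MU)|^2\}. \tag{5}$$

Here $\lambda$ is the largest eigenvalue of $E(UU^\top\mid M,W)$. The last step uses, conditionally, $|E(hU)|^2=\sup_{|u|=1}\{E(h\langle U,u\rangle)\}^2\le\lambda Eh^2$.

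*Bounding $\lambda$.* Given $(M,W)$, the density of $U$ relative to the uniform distribution is at most $e^\Xi$, where $\Xi=\log\{\phi(0)/p_M(W)\}\ge0$. Jensen's inequality and (F3) give $e^{N\lambda/4}\le\sqrt2\,e^\Xi$, so $\lambda\le4(\Xi+1)/N$.

With $\phi_1$ the $N(0,I_d/d)$ density,

$$\Xi=d\log(1/\tau)+\frac d2|W|^2+\log\frac{\phi_1(W)}{p_M(W)}.$$

By Markov's inequality, the last term exceeds $t$ with probability at most $e^{-t}$. Hence (F1) gives $\|\Xi+1\|_2\le C_md\log(2/\tau)$. By (F1) and (F2), $\|DF(\xi)\|_4^2\le3^mm$.

The Cauchy–Schwarz inequality now bounds (5) by $C_md\log(2/\tau)/N$, which proves (4). ∎

### A.3 | Proof of Proposition 1

Let $\Delta=\max_{i\le2\nu}d_w(P_{X_i},P_x)\le2$, and put $h=\{4\nu/(c_0n)\}^{1/p}$. If $h\le1$, the number of predictors within distance $h$ of $x$ is binomial with mean at least $4\nu$. It is below $2\nu$ with probability at most $e^{-\nu/2}$. Whether or not $h\le1$, it follows that

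$$E\Delta\le C'(\nu/n)^{\theta/p}+2e^{-\nu/2}. \tag{6}$$

Without predictors, $\Delta=0$. Now condition on the predictors, so that the $Y_i$ are independent with distributions $P_{X_i}$.

*Projection.* Let $\hat S$ be the operator in Step 1, and let $\bar S=E\hat S$. This is the second moment operator of $\bar P=\nu^{-1}\sum_{i\le\nu}P_{X_i}$. We have $E|\hat S-\bar S|\le\nu^{-1/2}$ and $d_w(\bar P,P_x)\le\Delta$.

For every projection $\Pi$ of rank $r$, the inequality $\operatorname{tr}(\hat\Pi\hat S)\ge\operatorname{tr}(\Pi\hat S)$ implies

$$\operatorname{tr}\{(I-\hat\Pi)\bar S\}\le\operatorname{tr}\{(I-\Pi)\bar S\}+2\sqrt r\,|\hat S-\bar S|.$$

For each projection, the map $P\mapsto(\int\|y-\Pi y\|^2dP)^{1/2}$ is 1-Lipschitz for $d_w$. Also, $\|y-\Gamma y\|\le\|y-\hat\Pi y\|+(\|y\|-R)_+$. Writing $\Gamma P$ for the image of $P$ and using (A0), we obtain

$$E\,d_w(\Gamma P_x,P_x)\le b_r(P_x)+2\Delta+\sqrt2\,(r/\nu)^{1/4}+1/R. \tag{7}$$

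*Selection.* Condition also on $Y_1,\dots,Y_\nu$. Let $\delta=d_w(P_x,\mathcal M_s)\le1$. A mixture within $\delta+1/R$ of $P_x$ comes from a tuple of norm at most 3. Project this tuple by $\hat\Pi$ and round it to the net. Since $\Gamma=\Gamma\hat\Pi$ is 1-Lipschitz, we obtain $q\in\mathcal Q$ with

$$d_w(q,\Gamma P_x)\le\delta+2/R.$$

In Step 3 we have $g(y)+f(u)\le\|y-u\|^2$. We also have $-g(y)+f'(u')\le\|y-u'\|^2$, because $\frac12\|u-u'\|^2\le\|y-u\|^2+\|y-u'\|^2$. Hence, for all $q_1,q_2\in\mathcal Q$ and every distribution $P$ on $B$,

$$\int\psi_{q_1,q_2}dP\le d_w^2(P,q_1),\qquad\psi_{q_1,q_2}+\psi_{q_2,q_1}=\tfrac12d_w^2(q_1,q_2).$$

The second relation gives $\frac12d_w^2(\hat P_x,q)\le\Psi(\hat P_x)+\Psi(q)\le2\Psi(q)$. Each test has oscillation at most $4R^2$ on $B$. The first relation and Hoeffding's maximal inequality therefore give

$$E\,d_w^2(\hat P_x,q)\le4(\delta+2/R+\Delta)^2+12R^2(\nu^{-1}\log|\mathcal Q|)^{1/2}.$$

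Finally, $\log|\mathcal Q|\le3\log s+sr\log(1+6R)\le9srR$. The triangle inequality, (6) and (7) complete the proof. ∎

### A.4 | Proof of Theorem 2

Each member of $\mathcal M_s$ lives in a subspace of dimension at most $s$, so $b_s(P_x)\le d_w(P_x,\mathcal M_s)$. Put $\ell=\log s\ge(\log n)/8$. By Proposition 1, it suffices to show that, for a small universal $c_1\le1/4$, the condition $m\log(1+k/m)\le c_1\ell$ implies

$$d_w(P_x,\mathcal M_s)\le a_m(P_x)+2e_k(P_x)+4s^{-1/16}. \tag{8}$$

If $m>k$, then $m\log(1+k/m)\ge k\log2$, so $k\le\ell/2$. In this case (8) follows from (3) with $T=s$.

If $m\le k$, then $m\le2c_1\ell$. Take $T=\lfloor\sqrt s\rfloor$ and $N=\lceil8(k+\ell)^2/\ell\rceil$. The last term in Theorem 1(a) is then at most $4s^{-1/16}$. Since $1\le m\le\ell$, we have $N+m\le10\ell(1+k/m)^2$. Thus

$$\log\binom{N+m}m\le m\log\frac{10e\ell}m+2c_1\ell\le2c_1\ell\Big(\log\frac{5e}{c_1}+1\Big)\le\frac\ell2$$

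for small $c_1$. Hence $\mathcal M(T,N,m)\subset\mathcal M_s$, and (8) follows. ∎

### A.5 | Upper bounds in Theorems 3 and 4

**Lemma 1.** *If $\int\|y\|^4dP\le1$ and $b_d(P)\le d^{-\alpha}$ for all $d\ge1$, then $e_k(P)\le C_\alpha k^{-\alpha}$ for all $k>0$.*

*Proof.* Use coordinates in an eigenbasis of $E(Y\otimes Y)$, whose eigenvalues satisfy $\lambda_j\le Cj^{-2\alpha-1}$. Fix $d$ and put

$$\|y\|_*^2=d^{-1}\sum_{j\le d}j^{2\alpha+1}y_j^2.$$

Then $E\|Y\|_*^2\le C$ and $\|y\|_*\le d^\alpha\|y\|$. The unit ball of $\|\cdot\|_*$ in $\mathbb R^d$ has semiaxes $d^{-\alpha}(d/j)^{\alpha+1/2}\ge d^{-\alpha}$. By comparing volumes, it has a $d^{-\alpha}$-net of size at most $3^d\prod_{j\le d}(d/j)^{\alpha+1/2}\le e^{Cd}$.

Let $S$ consist of 0 and the dilations of this net by $2^i$, for $0\le i\le\lceil2\alpha\log_2d\rceil$. Then $|S|\le e^{Cd}$, with a larger $C$.

If $\|Y\|\le d^\alpha$, the projection of $Y$ on the first $d$ coordinates is within $d^{-\alpha}\max(1,2\|Y\|_*)$ of $S$. The complementary event contributes at most $E(\|Y\|^2;\|Y\|>d^\alpha)\le d^{-2\alpha}$. Thus $e_{Cd}(P)\le Cd^{-\alpha}$. Monotonicity and $e_k(P)\le1$ finish the proof. ∎

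For Theorem 3(i), let $\varepsilon$ be the stated upper rate and take

$$k=r=\lceil\varepsilon^{-1/\alpha}\rceil,\quad T=\lceil\varepsilon^{-4}\rceil,\quad N=\lceil(k+\log T)^2\rceil,\quad s=T\tbinom{N+m}m,$$

with $R=1/\varepsilon$ and $\nu=\lfloor n\varepsilon^{p/\theta}/2\rfloor$. Then $sr\le C\varepsilon^{-4-(2m+1)/\alpha}$ and $\nu\asymp\varepsilon^{-13-(2m+1)/\alpha}$. By Theorem 1(a) and Lemma 1, every term in Proposition 1 is $O(\varepsilon)$.

The remaining upper bounds in Theorem 3 follow from Theorem 2 and Lemma 1, with a sufficiently small $c'>0$:

- For the adaptive polynomial rate in (i), take $k=n^{c'/m}$.
- For (iii), take $m=\lfloor c'\sqrt{\log n}\rfloor$ and $k=e^m$.
- For (iv) with $\beta>\alpha$, take $m=\lfloor c'\log n/\log\log n\rfloor$ and $k=m^{\beta/\alpha}$.
- For (iv) with $\beta\le\alpha$, take $k=c'\log n$ and let $m\to\infty$.

For Theorem 4, let $\varepsilon'$ be a small universal multiple of $\varepsilon$. Theorem 1(b) gives $d_w(P,\mathcal M_s)\le\varepsilon'$ for some $s\le C_{m,\varepsilon}d^m$ that does not depend on $P$. Apply Proposition 1 with $r=d$, $R=1/\varepsilon'$ and $\nu=\lceil sdR^9\rceil$. ∎

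### A.6 | Lower bounds in Theorems 3 and 4

Identify $\mathbb R^d$ with a subspace of $\mathcal H$. Take $Y$ independent of $X$, so that the predictors only serve to randomize the estimator. Put $\eta=1/2000$.

**Lemma 2.** *Let $v=v(\xi)$ be a finite-dimensional random vector with $E|v|^2=1$ and $E|v|^4\le3$. Suppose that*

*(L1) the $n$ largest eigenvalues of $E(vv^\top)$ sum to at most $\eta^2$;*

*(L2) $E\operatorname{dist}^2(v,S)\le\eta^2$ for a set $S$ with $|S|\le e^d$.*

*Fix $\beta>0$ and put $A^2=\sum_jj^{2\beta}E|J_jv|^2$. For matrices $G$ with $d$ rows, write $P_G=\mathcal L(Gv)$. There is a set $\mathcal G$ of matrices such that*

$$\|Gv\|_4\le6,\qquad a_j(P_G)\le12Aj^{-\beta}\qquad(G\in\mathcal G,\ j\ge1),$$

*and every estimator based on $n$ observations has $\sup_{G\in\mathcal G}E\,d_w(\hat P,P_G)\ge1/1280$.*

*Proof.* Give $G$ independent $N(0,1/d)$ entries. The data are $Gv^{(1)},\dots,Gv^{(n)}$, where the $v^{(i)}$ are independent copies of $v$. Let $\Pi$ project onto their span, let $G''$ be an independent copy of $G$, and set

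$$G'=G\Pi+G''(I-\Pi).$$

Given the $v^{(i)}$, the matrix $G'$ has the same distribution as $G$ and produces the same data. By (L1), $E\,d_w^2(P_{G'},P_{G''})\le2\eta^2$.

Let $\delta=1/20$ and $h(y)=\min\{\operatorname{dist}(y,G''S),\delta\}$, which is 1-Lipschitz. By (L2), $E\int h\,dP_{G''}\le\eta$, and so $E\int h\,dP_{G'}\le3\eta$.

On the other hand, the Paley–Zygmund inequality gives $\Pr(|v|\ge1/2)\ge3/16$. Given such a $v$, the vector $Gv$ is $N(0,|v|^2I_d/d)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $Gv$ falls within $\delta$ of $G''S$ with probability at most $e^d(2\sqrt e\,\delta)^d\le1/2$. Thus $E\int h\,dP_G\ge3\delta/32$, and

$$E\min\{d_w(P_G,P_{G'}),\delta\}\ge3\delta/32-3\eta\ge\delta/16.$$

The pairs $(G,\hat P)$ and $(G',\hat P)$ have the same distribution. The triangle inequality therefore gives

$$E\min\{d_w(\hat P,P_G),\delta\}\ge\delta/32.$$

Averaged over $G$, the quantities $\|Gv\|_4^4$ and $\sum_jj^{2\beta}\|GJ_jv\|_2^2$ have means at most 9 and $A^2$. Let $\mathcal G$ be the set on which they are at most $128\cdot9$ and $128A^2$. By (1), its members satisfy the stated bounds. Its complement has probability at most $1/64$, so some risk on $\mathcal G$ is at least $\delta/32-\delta/64=1/1280$. ∎

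For $G\in\mathcal G$ and $0<t\le d^{-\alpha}/6$, the distribution of $tGv$ satisfies (A0), the first condition in (A2), and

$$a_j\le t\min(6,\ 12Aj^{-\beta}). \tag{9}$$

If $t$ also ensures the second condition in (A2), then $\mathcal R_n\ge t/1280$. We apply this to three vectors $v$. Below we use that a standard normal variable can be quantized to $L^2$ error $\tau<1$ with at most $C/\tau^2$ values.

**Finite degree.** Let $\xi^{(1)},\dots,\xi^{(m)}$ be independent standard normal vectors in $\mathbb R^q$, and put

$$v=q^{-m/2}\,\xi^{(1)}\otimes\cdots\otimes\xi^{(m)},\qquad q=\max\{2m,\lceil(n/\eta^2)^{1/m}\rceil\}.$$

Then $E|v|^2=1$, $E|v|^4=(1+2/q)^m\le3$ and $E(vv^\top)=q^{-m}I$. This gives (L1).

Replace each normal coordinate by its conditional mean under a quantizer with error $\tau=\eta/\sqrt m$. The resulting tensor is a conditional expectation of $v$. Its squared error is at most $1-(1-\tau^2)^m\le\eta^2$. Hence (L2) holds whenever $d\ge Cmq\log(2m)$.

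Take the least such $d$. Since $a_j(P_G)=0$ for $j\ge m$, we may use $t=\min(d^{-\alpha},\rho_{m-1})/6$, where $\rho_0=1$.

For fixed $m$ we have $d\le C_mn^{1/m}$. This proves the lower bound in Theorem 3(i), and also (ii), since there $m$ is arbitrary. With $m=\lceil\sqrt{\log n}\rceil$ we have $d\le e^{C\sqrt{\log n}}$, which proves the lower bound in (iii).

With $t=1/6$, the minimax risk in Theorem 4 is at least $\varepsilon_0=1/7680$ whenever $d\ge C_mn^{1/m}$. This proves the lower bound in Theorem 4.

**Polynomial decay with $\beta>\alpha$.** Put

$$\zeta=\frac{\beta/\alpha-1}2,\qquad\ell=\frac{8\log n}{\zeta\log\log n},\qquad N=\lceil\ell^{1+\zeta}\rceil,\qquad\omega^2=\frac\ell N,$$

and let $v=\bigotimes_{i=1}^N(\cos\omega\xi_i,\ \sin\omega\xi_i)$, a unit vector.

The eigenvalues of $E(vv^\top)$ are $b^{|I|}(1-b)^{N-|I|}$ for $I\subset\{1,\dots,N\}$, where $b=(1-e^{-2\omega^2})/2$. For large $n$ we have $\omega^2/2\le b\le\omega^2\le\ell^{-\zeta}$. Any $n$ eigenvalues therefore sum to at most

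$$\Pr\{\operatorname{Bin}(N,b)\le\ell/4\}+n\ell^{-\zeta\ell/4}.$$

Both terms tend to zero, since $Nb\ge\ell/2$ and $\zeta\ell\log\ell/4\sim2\log n$. This gives (L1).

The partial derivatives of $v$ are orthogonal and have norm $\omega$, so $v$ is $\omega$-Lipschitz. Quantizing each $\xi_i$ to error $\eta/\sqrt\ell$ gives (L2) with $d=\lceil CN\log\ell\rceil$, which is at most $\ell^{\beta/\alpha}$ for large $n$.

By (F2),

$$\sum_j\varrho^jE|J_jv|^2=\{E\cos\omega(\xi_1-\xi_1')\}^N=e^{-\ell(1-\varrho)}.$$

The numbers $E|J_jv|^2$ are thus Poisson probabilities with mean $\ell$, and $A\le C\ell^\beta$. By (9) we may take $t=c\ell^{-\beta}$, which is the required lower bound.

**Polynomial decay with $\beta\le\alpha$.** The class grows as $\beta$ decreases, so it suffices to treat $\beta=\alpha$. Put $K=\lceil4n/\eta^2\rceil$, $d=\lceil\log K\rceil$ and $\tau=4\sqrt{2d}/\eta^2$. Define a unit vector $v\in\mathbb R^K$ by

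$$v_i=\sqrt{\pi_i},\qquad\pi_i=e^{2\tau\xi_i}\Big/\sum_{l\le K}e^{2\tau\xi_l}.$$

Let $u$ be the coordinate vector at which $\xi_i$ is largest. It is uniform over the $K$ coordinate vectors. Gaussian integration by parts gives

$$2\tau E\Big(1-\sum_i\pi_i^2\Big)=E\sum_i\pi_i\xi_i\le E\max_i\xi_i\le\sqrt{2d}.$$

Since $|v-u|^2=2(1-\max_iv_i)\le2(1-\sum_i\pi_i^2)$, we get $\|v-u\|_2\le\eta/2$. This gives (L2). It also gives (L1), because $\|\Pi v\|_2\le\eta/2+(n/K)^{1/2}\le\eta$ for every projection $\Pi$ of rank $n$.

To bound $A$, note that

$$\partial_jv_i=\tau v_i(\delta_{ij}-\pi_j),\qquad\partial_j\pi_i=2\tau\pi_i(\delta_{ij}-\pi_j).$$

By induction, $\partial_{j_1}\cdots\partial_{j_l}v_i$ equals $\tau^lv_i$ times a linear combination of products $z_1\cdots z_l$. The number of products and their coefficients depend only on $l$. Each factor $z_h$ is either $\pi_{j_h}$ or the Kronecker delta of $j_h$ with one of $i,j_1,\dots,j_{h-1}$.

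Every such product is nonnegative and sums to one over $j_1,\dots,j_l$. Hence $|D^lv|\le C_l\tau^l$. Apply (F2) with an integer $l\ge2\alpha$, followed by Jensen's inequality, to obtain $A\le C\tau^{2\alpha}\le Cd^\alpha$.

By (9) we may take $t=cd^{-\alpha}\asymp(\log n)^{-\alpha}$. This completes the proof of Theorem 3. ∎
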